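# Best-of-N Against a Strong Opponent: The Minimax Win-Rate Regret of Inference-Time Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Best-of-$N$ (BoN) sampling is nearly minimax optimal for win-rate when the opponent is the model that generates the candidates. Benchmarks, however, usually measure win-rate against a different and stronger model, and the known guarantees deteriorate with that model's density ratio. We determine the minimax win-rate regret under pairwise reward-model error, up to universal constants, for general coverage profiles of both the comparator and the opponent. One algorithm, which mixes two selection strengths and is told nothing about the opponent, attains this rate against every class of opponents simultaneously. Its regret vanishes with the reward-model error even if the reference model does not cover the opponent at all. We also characterize, up to logarithms, the best that BoN and its top-quantile variant can achieve, and find a polynomial gap. An opponent within $\chi^2$-divergence $3$ of the reference model can force every fixed tuning of these methods to a cube-root rate, while the minimax rate is a square root.

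## 1 Introduction

A simple way to spend inference-time compute is to draw $N$ responses from a reference model $\pi_{\rm ref}$ and keep the one that a learned reward model $\hat r$ scores highest [12]. Because $\hat r$ differs from the true reward $r^\star$, stronger selection can produce worse responses [6]. A basic question is whether tuning $N$ handles this tradeoff as well as any algorithm can.

Huang et al. [10] showed that it does not when the goal is expected reward. The regret of tuned BoN scales as the cube root of the mean-squared error of $\hat r$, whereas a square root is achievable. Sriraman and Block [11] reached the opposite conclusion for win-rate. If $\hat r$ has pairwise ranking error $\varepsilon$ and wins are counted against $\pi_{\rm ref}$, tuned BoN competes with a comparator $\pi^\star$ at the rate
$$\inf_M\{M\varepsilon+\mathcal E_M(\pi^\star\|\pi_{\rm ref})\},\qquad \mathcal E_M(\pi^\star\|\pi_{\rm ref})=\mathbb E_{\pi_{\rm ref}}\Big[\Big(\frac{d\pi^\star}{d\pi_{\rm ref}}-M\Big)_+\Big],\tag{1}$$
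up to logarithms. They gave a matching lower bound, and a top-quantile variant of BoN that attains (1).

In practice, wins are usually counted against another model $q$, which we call the *opponent*. For $dq/d\pi_{\rm ref}\le L$, the BoN bound in [11] replaces $\varepsilon$ by $L\varepsilon$. This preserves optimality when $L$ is a constant. It leaves open the true dependence on $L$, and whether BoN stays optimal when $L$ is large or infinite.

We answer both questions. Our first result identifies the minimax rate.

**Theorem 1 (Informal statement of Theorems 3 and 4).** *Suppose that an event of reference probability $s$ has probability at most $\Phi(s)$ under the comparator and at most $\Gamma(s)$ under the opponent. Then the minimax regret is of order*
$$\Gamma(\sigma)\Phi(\sigma)+\sup_{\kappa\le b\le1}\Gamma(b)\,\Phi(\varepsilon/b),$$
*where $\Phi(\kappa)$ is a fixed constant and $\sigma$ solves $\sigma^2=\varepsilon\Phi(\sigma)$, capped at $\kappa$. One algorithm attains this rate for all $\Gamma$ at once.*

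For example, suppose $\chi^2(\pi^\star\|\pi_{\rm ref})$ is at most a large constant. The bound of [11] is then about $\sqrt{L\varepsilon}$, which is vacuous at $L=1/\varepsilon$. The minimax rate is $\sqrt\varepsilon+\min\{L\varepsilon,\varepsilon^{1/3}\}$. The opponent's strength costs nothing until $L=\varepsilon^{-1/2}$, and no opponent forces regret above order $\varepsilon^{1/3}$.

Our second result shows that BoN cannot reach this rate.

**Theorem 2 (Informal statement of Theorem 5 and Corollary 2).** *Every fixed tuning of BoN, or of its top-quantile variant, can be polynomially suboptimal for win-rate. If $\chi^2(\pi^\star\|\pi_{\rm ref})\le C$, $\chi^2(q\|\pi_{\rm ref})\le3$ and $C^{-5/2}\le\varepsilon\le C^{-1}$, the best worst-case regret among these methods is of order $(C\varepsilon)^{1/3}$. The minimax regret is of order $(C\varepsilon)^{1/2}$.*

Thus the gap between exponents found in [10] reappears for win-rate once the opponent moves a constant $\chi^2$-distance from $\pi_{\rm ref}$.

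Section 2 sets up the problem. Section 3 gives the minimax rate, and Section 4 treats BoN. Section 5 outlines the proofs, Section 6 works out explicit rates, and Section 7 discusses related work. Complete proofs are in the appendices.

## 2 Preliminaries and Problem Setup

### 2.1 The alignment framework

We use the sample-and-evaluate model of [10, 11], with the prompt fixed, and write $\mu=\pi_{\rm ref}$. The learner draws independent responses from $\mu$, observes their scores under $\hat r$, and returns one of them. It has no access to $r^\star$, $\pi^\star$ or $q$.

For a reward $r$, let $\phi_r(y,z)=\mathbf 1\{r(y)>r(z)\}+\frac12\mathbf 1\{r(y)=r(z)\}$. The pairwise error and the win-rate against $q$ are
$$\varepsilon_{\rm pw}(\hat r)=\mathbb E_{y,z\sim\mu}|\phi_{\hat r}(y,z)-\phi_{r^\star}(y,z)|,\qquad R_q(\pi)=\mathbb E_{y\sim\pi,\,z\sim q}\,\phi_{r^\star}(y,z).$$
An algorithm with output law $\hat\pi$ has regret $\mathrm{Reg}(\hat\pi)=R_q(\pi^\star)-R_q(\hat\pi)$. These quantities depend only on the orderings induced by the rewards, so we do not normalize their ranges.

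For $1\le k\le N$, the policy $\pi_{k,N}$ draws $N$ responses and returns a uniformly chosen one of the $k$ highest-scoring, breaking ties at random. Its *scale* is $M=N/k$. BoN is the case $k=1$. The $\mathcal E_M$-regularized algorithm of [11] is the case of general $k$.

The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, and $c>0$ denotes a universal constant.

### 2.2 How well does $\pi_{\rm ref}$ cover the comparator and the opponent?

A *profile* is a concave nondecreasing function $[0,\infty)\to[0,1]$ that equals $1$ on $[1,\infty)$. Fix $\varepsilon\in(0,1/2]$ and profiles $\Phi,\Gamma$, where $\Phi$ is continuous and $\Phi(0)=0$. Define $\kappa$ by $\Phi(\kappa)=1/32$. Roughly, $\kappa$ is the smallest reference mass on which the comparator can place constant probability.

**Definition 1.** An instance $(\mu,\hat r,r^\star,\pi^\star,q)$ is *admissible* if $\varepsilon_{\rm pw}(\hat r)\le\varepsilon$ and
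$$\pi^\star(A)\le\Phi(\mu(A))\ \text{ whenever }\mu(A)\le\kappa,\qquad q(A)\le\Gamma(\mu(A))\ \text{ for all }A.$$

Profiles are a way to record $\mathcal E_M$-divergence bounds for all $M$ together. Since $\pi^\star(A)\le M\mu(A)+\mathcal E_M(\pi^\star\|\mu)$, every $\pi^\star\ll\mu$ is admissible for
$$\Phi(s)=\inf_{M\ge0}\{Ms+\mathcal E_M(\pi^\star\|\mu)\}.\tag{2}$$
With this choice, the rate (1) is $\Phi(\varepsilon)$.

A density-ratio bound $L$ gives $\Gamma(s)=\min\{1,Ls\}$. By Cauchy–Schwarz, the bound $1+\chi^2(q\|\mu)\le D$ gives $\Gamma(s)=\min\{1,\sqrt{Ds}\}$. The profile $\Gamma\equiv1$ allows every opponent, including those singular to $\mu$.

We repeatedly use that, for any profile $f$, the ratio $f(s)/s$ is nonincreasing. In particular,
$$f(as)\le af(s)\quad(a\ge1),\qquad \Phi(s)\ge\frac{s}{32\kappa}\quad(s\le\kappa).\tag{3}$$
Lower bounds need room for $\pi^\star$ and $q$ to differ from $\mu$. For lower bounds only, we assume
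$$\kappa\le2^{-16},\qquad\Gamma(1/2)=1.\tag{4}$$
Any pair of profiles satisfies (4) after multiplication by universal constants and truncation at $1$. Our question is now the following.

> *What is the smallest regret that can be guaranteed on all admissible instances, and when does some $\pi_{k,N}$ achieve it?*

## 3 Optimal Performance Against Every Opponent

Define
$$\sigma=\max\{s\in(0,\kappa]:s^2\le\varepsilon\Phi(s)\},\qquad \rho=\Gamma(\sigma)\Phi(\sigma)+\sup_{\kappa\le b\le1}\Gamma(b)\Phi(\varepsilon/b).\tag{5}$$
If $\varepsilon>\kappa$, then $\rho\ge1/32$ and every algorithm has regret $O(\rho)$. For $\varepsilon\le\kappa$ we use the following procedure, where $m(s)=\lceil2^{11}\Phi(s)/s\rceil$.

**Two-Scale BoN** (inputs: $\Phi$, $\varepsilon$, and an integer $k\ge1$).

1. Draw $n=k\lceil4/\kappa\rceil$ responses, and let $\lambda$ be the $k$-th largest score.
2. Draw $n$ more, and let $\hat b$ be the fraction with score at least $\lambda$. Set $B=\max\{\hat b,\kappa,\varepsilon/\kappa\}$.
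3. Set $M_1=m(\sigma)$ and $M_2=m(\varepsilon/B)$. Choose $i\in\{1,2\}$ by a fair coin, and run $\pi_{k,kM_i}$ on fresh samples.

The first two steps detect whether $\hat r$ has a large tie near the top of its ranking. A larger tie leads to stronger selection.

**Theorem 3.** *Let $\varepsilon\le\kappa$. Two-Scale BoN uses $O(k\Phi(\varepsilon)/\varepsilon)$ samples. For every profile $\Gamma$ and every admissible instance, it satisfies*
$$\mathrm{Reg}(\hat\pi)\lesssim\rho+e^{-ck}.$$

Since $\rho\ge\Phi(\varepsilon)\ge\varepsilon$, taking $k$ of order $\log(1/\varepsilon)$ absorbs the last term. For $q=\mu$ we have $\rho\asymp\Phi(\varepsilon)$, which recovers (1). The next theorem shows that no further improvement is possible.

**Theorem 4.** *Assume (4). For every algorithm there is an admissible instance on which $\mathrm{Reg}(\hat\pi)\gtrsim\rho$. This holds even if the algorithm knows $\mu,\hat r,\Phi,\Gamma,\varepsilon$ and may output any distribution.*

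## 4 The Cost of Selecting at a Single Scale

We now ask what is lost by fixing $k$ and $N$ in advance. For $M>0$, let
$$\mathcal E(M)=\sup_{0\le s\le\kappa}\{\Phi(s)-Ms\},\qquad H(M)=\sup_{\kappa\le b\le1}\Gamma(b)\min\Big\{1,\frac{M\varepsilon}b\Big\},\qquad G(M)=\Gamma(M\varepsilon)\Phi(M\varepsilon).$$
The first quantity is the cost of selecting too weakly. Under (2) it is at most $\mathcal E_M(\pi^\star\|\mu)$. The second is the cost of selecting overrated responses, and the third is the cost of discarding underrated ones.

**Theorem 5.** *(a) For every $M>0$ and $k\ge1$, the policy $\pi_{k,N}$ with $N=k\lceil2^{12}M\rceil$ satisfies, on every admissible instance,*
$$\mathrm{Reg}(\pi_{k,N})\lesssim\mathcal E(M)+H(M)+G(M)+e^{-k/4}.$$
*(b) Assume (4). For all $1\le k\le N$, with $M=N/k$, there is an admissible instance on which*
$$\mathrm{Reg}(\pi_{k,N})\gtrsim\mathcal E(2M)+H(2M)+\frac{G(2M)}{\log^2(1/\varepsilon)}.$$

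Up to logarithms, a single scale is therefore minimax optimal exactly when $\inf_M(\mathcal E+H+G)(M)$ is of order $\rho$. Section 6 gives natural cases where it is polynomially larger.

One might hope to repair BoN just by randomizing $N$. Call a rule *rank-only* if it returns the $I$-th best of $N$ samples, with random tie-breaking, where $(I,N)$ has a fixed law and is independent of the samples. Such rules do not attain the minimax rate in general.

**Proposition 1.** *Let $C\ge2^{11}$, $\varepsilon=C^{-2}$, $\Phi(s)=\min\{1,\sqrt{Cs}\}$ and $\Gamma(s)=\min\{1,4\sqrt s\}$. Then $\rho\asymp C^{-1/2}$, but every rank-only rule has worst-case regret $\gtrsim C^{-1/2}\sqrt{\log C}$.*

## 5 Proof Techniques

### 5.1 Proof sketch of Theorem 3

A change of measure from $q$ to $\mu$ costs a factor $L$ and ignores that both rewards are orderings. We instead group the opponent's responses by their true rank. Suppose for this sketch that $\varepsilon\le\kappa^2$.

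**The top $O(\sigma)$.** The opponent lands here with probability $O(\Gamma(\sigma))$, and the comparator with probability $O(\Phi(\sigma))$. We concede these comparisons.

**Between $\sigma$ and $\kappa$.** Hiding a true top set of mass $s$ below the top $1/M$ of $\hat r$ costs pairwise error of order $s/M$. At scale $M_1$, this exceeds the budget once $s\gg\sigma$. The $M_1$ component then wins at least as often as the comparator.

**Below $\kappa$.** We can lose here by selecting an overrated response, or by tying with the opponent while the comparator wins. The first loss favors small scales and the second favors large ones. A large tie cannot be created or removed within the error budget, so the pilot estimate $B$ tells us how to balance them. Both losses are then $O(\Gamma(B)\Phi(\varepsilon/B))$.

### 5.2 Proof sketch of Theorem 4

Inside a block of mass $a$ on which $\hat r$ is constant, we hide a better set of mass $s\approx\varepsilon/a$. The learner finds it with probability $s/a$, and the comparator with probability about $\Phi(s)$. Placing the opponent on the whole block gives the second term of (5). Placing it on the hidden set gives $\Gamma(s)(\Phi(s)-s^2/\varepsilon)$ up to constants, and hence the first term.

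### 5.3 Proof sketch of Theorem 5

Part (a) reuses the decomposition above with $M_1=M_2$. For part (b), a perfect binary reward model forces the scale to be large. A reward model without ties then punishes large scales. Its favorite responses need only be demoted to just below the opponent, which costs little pairwise error if the opponent concentrates near the top.

## 6 Performance Under Density-Ratio and $\chi^2$ Bounds

Write $\mathcal C(\pi)=1+\chi^2(\pi\|\mu)$. In this section $K,C\ge2^{11}$, $4\le D\le C$ and $2\le L\le\infty$, where $L=\infty$ means that $q$ is unrestricted. Worst cases are over all instances with $\varepsilon_{\rm pw}(\hat r)\le\varepsilon$ that obey the stated bounds.

**Corollary 1.** *Up to universal constants, the minimax regret is the smaller of $1$ and the following rate.*

| Comparator | Opponent | Rate |
|---|---|---|
| $d\pi^\star/d\mu\le K$ | $dq/d\mu\le L$ | $K\min\{K,L\}\,\varepsilon$ |
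| $\mathcal C(\pi^\star)\le C$ | $dq/d\mu\le L$ | $\sqrt{C\min\{C,L\}\,\varepsilon}+\min\{LC\varepsilon,(C^2\varepsilon)^{1/3}\}$ |
| $\mathcal C(\pi^\star)\le C$ | $\mathcal C(q)\le D$ | $\sqrt{CD\varepsilon}$ |

In the first two rows, the BoN bound of [11] gives $KL\varepsilon$ and $\sqrt{CL\varepsilon}$, up to logarithms. It is therefore sharp for $L\le K$ and $L\le C$, respectively. When $C^2\varepsilon\le1$, the second row has four regimes:

- $\sqrt{CL\varepsilon}$ for $L\le C$;
- $C\sqrt\varepsilon$ for $C\le L\le\varepsilon^{-1/2}$;
- $LC\varepsilon$ for $\varepsilon^{-1/2}\le L\le(C\varepsilon^2)^{-1/3}$;
- $(C^2\varepsilon)^{1/3}$ for all larger $L$.

**Corollary 2 (Separation).** *Let $\rho_1$ be the infimum over $1\le k\le N$ of the worst-case regret of $\pi_{k,N}$.*

*(a) For $\mathcal C(\pi^\star)\le C$ and $\mathcal C(q)\le D$,*
$$\rho_1\asymp\min\big\{1,\ (CD\varepsilon)^{1/3},\ (C/D)^{1/4}(CD\varepsilon)^{1/2}\big\}.$$

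*(b) For $\mathcal C(\pi^\star)\le2^{11}$ and $dq/d\mu\le\varepsilon^{-1/2}$, with $\varepsilon\le1/4$, the minimax regret is of order $\varepsilon^{1/2}$, while*
$$\varepsilon^{2/5}/\log^2(1/\varepsilon)\lesssim\rho_1\lesssim\varepsilon^{2/5}.$$

Part (a) with $D=4$ gives Theorem 2. Part (b) shows that even under the density-ratio assumption of [11], BoN is not optimal uniformly in $L$.

## 7 Discussion and Related Work

Whether BoN is optimal for win-rate depends on the opponent. Against $\pi_{\rm ref}$ one selection strength suffices. Against stronger opponents it can be polynomially worse than two strengths, one of them chosen from the observed scores.

Our negative results concern parameters chosen from $(\Phi,\Gamma,\varepsilon)$, as is usual in minimax analysis. Two-Scale BoN is a mixture of the policies $\pi_{k,N}$, so on any one instance some $N$ chosen in hindsight does at least as well. We have not optimized constants or the sample count. Finally, our lower bound uses that the learner cannot sample from $q$. It would be interesting to determine how much such samples help.

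**Inference-time alignment.** The closest work is [11], from which we take the objective, the error measure and the top-quantile sampler. It also suggests replacing the density-ratio bound on $q$ by divergence control. Its lower bound hides a good set from a constant reward model. Theorem 4 localizes that construction and chooses the opponent along with it. The framework and the cube-root phenomenon for expected reward are from [10], and the role of $\mathcal E_M$ in sampling is from [2]. Hosseini, Mandal and Zhang [8] study general preferences through the Nash duality gap, with a coverage coefficient that is uniform over all policies. Cai and Zheng [3] obtain win-rate guarantees against all opponents by returning several responses.

**Best-of-$N$ and its variants.** Describing BoN through reward quantiles is standard [1, 7], and top-quantile selection goes back to Taylor's quantilizers [13]. Khalaf et al. [5] draw $N$ from a Poisson law. Hsu, Lei and Chen [9] adapt the selection rule to the tail of the observed scores, which is similar in spirit to our pilot step.

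**Rank correlation.** The error $\varepsilon_{\rm pw}$ is a Kendall distance with ties. Bounding rank displacement by the number of inversions is classical [4], and Lemma 2 below is in that tradition. Viola [14] gives worst-case decision regret under bounds on pooled rank correlations.

## Appendix A. Supporting Lemmas

For a response $z$, let
$$A_z^-=\{y:r^\star(y)>r^\star(z)\},\qquad A_z^+=\{y:r^\star(y)\ge r^\star(z)\},\qquad v^\pm(z)=\mu(A_z^\pm).$$
Define $\hat A_z^\pm$ and $u^\pm(z)$ in the same way from $\hat r$.

Attach an independent $V\sim\mathrm{Unif}[0,1]$ to each response, and let $\bar\mu=\mu\otimes\mathrm{Unif}[0,1]$. We identify a set of responses $A$ with $A\times[0,1]$. The *depth* of $(y,V)$ is
$$u=(1-V)u^-(y)+Vu^+(y).$$
By the randomized probability integral transform, $u$ is uniform on $[0,1]$ under $\bar\mu$. A strictly higher score never has greater depth, and sorting by depth implements random tie-breaking. The same transform for $r^\star$ is uniform and at most $v^+$, so $\mu\{v^+\le b\}\le b$. Hence
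$$q\{v^+\le b\}\le\Gamma(b).\tag{6}$$

**Lemma 1.** *Let $M=N/k$. The output of $\pi_{k,N}$ has a density $w(u)\le M$ with respect to $\bar\mu$. Moreover:*

*(a) $w(u)\ge M/2$ for $u\le1/(2M)$;*

*(b) $w(u)\le Me^{-Mu/16}$ for $u\ge4/M$;*

*(c) the output has depth greater than $2/M$ with probability at most $e^{-k/4}$.*

*Proof.* A sample of depth $u$ is among the top $k$ when fewer than $k$ others have smaller depth. Thus $w(u)=M\,\mathbb P(X<k)$ with $X\sim\mathrm{Bin}(N-1,u)$. Markov's inequality gives $\mathbb P(X\ge k)\le Mu$, which proves (a).

In (b) we have $N\ge4$ and $\mathbb EX\ge kMu/2\ge2k$. Apply the Chernoff bound $\mathbb P(X\le\mathbb EX/2)\le e^{-\mathbb EX/8}$.

Part (c) is trivial for $M\le2$. Otherwise the event requires a $\mathrm{Bin}(N,2/M)$ variable, of mean $2k$, to be below $k$. The same Chernoff bound applies. ∎

**Lemma 2.** *Suppose $\varepsilon_{\rm pw}(\hat r)\le\varepsilon$. Let $e(z)=\mathbb E_{y\sim\mu}|\phi_{\hat r}(y,z)-\phi_{r^\star}(y,z)|$, so that $\mathbb E_\mu e\le\varepsilon$.*

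*(a) $\mu(A_z^-\triangle\hat A_z^-)+\mu(A_z^+\triangle\hat A_z^+)=2e(z)$.*

*(b) Suppose one reward ranks every point of $P$ strictly above every point of $P'$, while the other ranks no point of $P$ strictly above a point of $P'$. Then $\bar\mu(P)\bar\mu(P')\le\varepsilon$.*

*(c) $\mathbb E_{\bar\mu}\big[v^+\,\mathbf 1\{u\le v^-/2\}\big]\le4\varepsilon$.*

*Proof.* (a) We have $2\phi_{r^\star}(y,z)=\mathbf 1_{A_z^-}(y)+\mathbf 1_{A_z^+}(y)$, and likewise for $\hat r$. Each pair of indicators is $(0,0)$, $(0,1)$ or $(1,1)$. The two coordinatewise differences therefore never have opposite signs, so their absolute values add.

(b) The comparison outcomes differ by at least $1/2$ on each of the disjoint sets $P\times P'$ and $P'\times P$.

(c) Fix $y$ and let $p=\mathbb P_V(u\le v^-/2)$. If $u^+\le v^+/2$, then $pv^+\le v^+\le2(v^+-u^+)$.

Otherwise, $u\ge Vu^+$ gives $p\le v^-/(2u^+)$, so $pv^+\le v^-$. Also $p=0$ unless $u^-\le v^-/2$, in which case $v^-\le2(v^--u^-)$.

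In all cases (a) gives $pv^+\le4e(y)$. Integrate over $y$. ∎

The next lemma is the common core of both upper bounds.

**Lemma 3.** *Fix an admissible instance and integers $M_1,M_2\ge64/\kappa$. Let $M=\max\{M_1,M_2\}$, let $\pi=\frac12\pi_{k,kM_1}+\frac12\pi_{k,kM_2}$, and set*
$$\Delta(z)=\tfrac12\sum_{\pm}\big(\pi^\star(A_z^\pm)-\pi(A_z^\pm)\big),$$
*so that $\mathrm{Reg}(\pi)=\int\Delta\,dq$.*

*(a) For every $b>0$, $\int_{\{v^+\le b\}}\Delta_+\,dq\le32\,\Gamma(b)\Phi(b)$.*

*(b) If $s=v^+(z)$ satisfies $8M_1\varepsilon<s\le\kappa$, then $\Delta(z)\le(\Phi(s)-M_1s/16)_+$.*

*(c) Let $T=\{z:v^-(z)<\kappa/16,\ v^+(z)>\kappa\}$. For $b_0\ge\kappa$ and measurable $O\subseteq\{v^+>\kappa,\ v^+\ge b_0\}$,*
$$\int_O\Delta\,dq\le e^{-k/4}+5M\varepsilon\frac{\Gamma(b_0)}{b_0}+q(T)\,\mathcal E(M_2/4).$$

*Proof.* (a) On this set, $\Delta(z)\le\pi^\star(A_z^+)$. This is at most $\Phi(b)$ if $b\le\kappa$, and at most $1\le32\Phi(b)$ otherwise. Now use (6).

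(b) Let $A=A_z^+$, $t=1/(2M_1)$ and $x=\bar\mu(A\cap\{u\le t\})$. Apply Lemma 2(b) to $A\cap\{u>t\}$ and $A^c\cap\{u\le t\}$. This gives
$$(s-x)(t-x)\le\varepsilon<st/4,$$
so $x\ge\min\{s,t\}/2$. By Lemma 1(a), $\pi(A)\ge M_1x/4\ge\min\{M_1s/8,1/16\}$. Therefore
$$\Delta(z)\le\pi^\star(A)-\tfrac12\pi(A)\le\Phi(s)-\min\{M_1s/16,1/32\}.$$
The claim follows because $\Phi(s)\le1/32$.

(c) We treat the sets $A=A_z^\pm$, for $z\in O$, according to their mass.

*Sets with $\mu(A)\ge\kappa/16$.* Since $2/M_i\le\kappa/32$, Lemma 1 gives
$$\pi^\star(A)-\pi(A)\le\pi(A^c)\le e^{-k/4}+M\bar\mu(A^c\cap\{u\le\kappa/32\}).$$
If $y\notin A$, then $r^\star(y)\le r^\star(z)$ and $v^-(y)\ge\mu(A)\ge\kappa/16$. The last measure is therefore at most
$$j(z):=\bar\mu\{(y,V):z\in A_y^+,\ u\le v^-(y)/2\}.$$
If $O\cap A_y^+$ is nonempty, then $v^+(y)\ge b_0$, so
$$q(O\cap A_y^+)\le\Gamma(v^+(y))\le v^+(y)\Gamma(b_0)/b_0.$$
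By Fubini's theorem and Lemma 2(c), $\int_Oj\,dq\le4\varepsilon\Gamma(b_0)/b_0$. These sets thus contribute at most $e^{-k/4}+4M\varepsilon\Gamma(b_0)/b_0$.

*Sets with $\mu(A)<\kappa/16$.* These are the sets $A_z^-$ with $z\in T\cap O$. Suppose there is such a $z$.

If $r^\star(z')>r^\star(z'')$, then $v^+(z')\le v^-(z'')$. Hence $T$ is a single level set of $r^\star$, and $A=A_z^-$ is the same for all $z\in T$. We have $\mu(T)\ge\frac{15}{16}v^+(z)$ and $v^+(z)\ge b_0$, so
$$q(T)\le\Gamma(v^+(z))\le\tfrac{16}{15}\,\mu(T)\,\Gamma(b_0)/b_0.\tag{7}$$
Choose $z_0\in T$ with $e(z_0)\le\varepsilon/\mu(T)$, and let $\hat A=\hat A_{z_0}^-$. By Lemma 2(a), $d:=\mu(A\triangle\hat A)\le2\varepsilon/\mu(T)$.

Up to a null set, $\hat A=\{u\le\mu(\hat A)\}$. With $s=\mu(A)$ and $t=1/(2M_2)$, we get
$$\bar\mu(A\cap\{u\le t\})\ge\min\{\mu(\hat A),t\}-\mu(\hat A\setminus A)\ge\min\{s,t\}-d.$$
By Lemma 1(a), $\pi(A)\ge\min\{M_2s/4,1/8\}-M_2d/4$. Since $\pi^\star(A)\le\Phi(s)\le1/32$,
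$$\pi^\star(A)-\pi(A)\le\mathcal E(M_2/4)+\frac{M_2\varepsilon}{2\mu(T)}.$$
Multiply by $q(T)/2$ and use (7). These sets contribute at most $q(T)\mathcal E(M_2/4)+M\varepsilon\Gamma(b_0)/b_0$. ∎

In all lower bounds, $\mu$ is Lebesgue measure on $[0,1)$. We write $\mu_A=\mu(\cdot\mid A)$ and $Z=[1/2,1)$.

**Lemma 4.** *Assume (4).*

*(a) If $\mu(A)=s\in(0,\kappa]$, $\mu(S)\ge64\kappa$ and $0\le p\le\Phi(s)/2$, then $p\mu_A+(1-p)\mu_S$ is an admissible comparator.*

*(b) If $S\subseteq[0,1/2)$ has mass $a>0$, then $q_S:=\Gamma(a)\mu_S+(1-\Gamma(a))\mu_Z$ is an admissible opponent.*

*Proof.* (a) A set of mass $x\le\kappa$ receives probability at most $p\min\{1,x/s\}+x/(64\kappa)$. By (3) and monotonicity, each term is at most $\Phi(x)/2$.

(b) The density of $q_S$ is at least $2$ on $S$ and at most $2$ on $Z$. The largest probability of a set of given mass is therefore the linear interpolation of $(0,0)$, $(a,\Gamma(a))$ and $(a+1/2,1)$, and equals $1$ afterwards. This lies below $\Gamma$ by concavity. ∎

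## Appendix B. Proofs for the Minimax Rate

### B.1 Proof of Theorem 3

Let $\beta=\max\{\kappa,\varepsilon/\kappa\}$ and $s_2=\varepsilon/B$. Then $\kappa\le\beta\le B\le1$ and $\varepsilon\le s_2\le\kappa$.

**The two scales.** For $s\le\kappa$, (3) gives $64/\kappa\le m(s)\le2^{12}\Phi(s)/s$. Thus Lemma 3 applies conditionally on the pilot samples.

We claim that $s_2\le32\sigma$. This is clear if $\sigma=\kappa$. Otherwise $\sigma^2=\varepsilon\Phi(\sigma)\ge\varepsilon\sigma/(32\kappa)$, so $32\sigma\ge\varepsilon/\kappa\ge s_2$. Consequently,
$$M:=\max\{M_1,M_2\}\lesssim\Phi(s_2)/s_2,\qquad\mathcal E(M_2/4)\le\Phi(s_2).\tag{8}$$
The second inequality holds because $\Phi(s)\le M_2s/4$ for $s\ge s_2$. The number of samples is at most $2n+kM\lesssim k\Phi(\varepsilon)/\varepsilon$.

**The pilot estimate.** Let $U$ be the $k$-th smallest depth in the first batch. Since $n\kappa/2\ge2k$ and $n\kappa/8\le5k/8$, Chernoff bounds give $U\in[\kappa/8,\kappa/2]$ except with probability $O(e^{-ck})$. On this event,
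$$\mu\{\hat r>\lambda\}\le\kappa/2,\qquad a:=\mu\{\hat r\ge\lambda\}\ge\kappa/8.$$
Then $na\ge k/2$, so the second batch gives $a/2\le\hat b\le2a$ except with probability $O(e^{-ck})$. Failure of either event contributes $O(e^{-ck})$ to the regret. We condition on pilot samples for which both events hold, and record two consequences.

*(i) If $v^+(z)>\beta$, then $v^+(z)\ge B/6$.* Apply Lemma 2(b) to $A_z^+\cap\{\hat r\le\lambda\}$ and $(A_z^+)^c\cap\{\hat r\ge\lambda\}$. Their masses are at least $\kappa/2$ and $a-v^+(z)$. Hence $a\le v^+(z)+2\varepsilon/\kappa\le3v^+(z)$, and $B\le\max\{\beta,2a\}\le6v^+(z)$.

*(ii) The set $T$ of Lemma 3 satisfies $q(T)\le18\Gamma(B)$.* For $z\in T$, apply Lemma 2(b) to $\{\hat r\ge\lambda\}\setminus A_z^-$ and $\{\hat r<\lambda\}\cap A_z^+$. Their masses are at least $\kappa/16$ and $v^+(z)-a$. Hence $\mu(T)\le v^+(z)\le a+16\varepsilon/\kappa\le18B$. Now use (3).

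**Opponent responses with $v^+>\beta$.** By (i), we may apply Lemma 3(c) with $b_0=\max\{\kappa,B/6\}$. Here $\Gamma(b_0)/b_0\le6\Gamma(B)/B$. Together with (ii) and (8), this gives
$$\int_{\{v^+>\beta\}}\Delta\,dq\lesssim e^{-k/4}+\Gamma(B)\Phi(\varepsilon/B)\le e^{-k/4}+\rho.$$

**Opponent responses with $v^+\le\beta$.** If $\varepsilon>\kappa^2$, then $\beta=\varepsilon/\kappa$. By (6), these responses contribute at most
$$\Gamma(\beta)=32\,\Gamma(\beta)\Phi(\varepsilon/\beta)\le32\rho.$$
If $\varepsilon\le\kappa^2$, then $\beta=\kappa$ and $\sigma<\kappa$. Thus $\sigma^2=\varepsilon\Phi(\sigma)$ and $8M_1\varepsilon\le2^{15}\sigma$. By Lemma 3(a) and (3), responses with $v^+\le2^{15}\sigma$ contribute $O(\Gamma(\sigma)\Phi(\sigma))$. For the remaining responses, Lemma 3(b) gives $\Delta\le0$, because $\Phi(s)/s\le\Phi(\sigma)/\sigma\le M_1/16$ for $s\ge\sigma$.

Adding the contributions proves the theorem. ∎

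### B.2 Proof of Theorem 4

Given $0<s\le a\le1/2$ with $sa\le\varepsilon$, let $S=[0,a)$ and $\hat r=\mathbf 1_{[0,1/2)}+\mathbf 1_S$. This determines the algorithm's output law $\hat\pi$.

View $S$ as a circle. A uniformly rotated arc of length $s$ contains each point of $S$ with probability $s/a$. Hence some such arc $A$ has $\hat\pi(A)\le s/a$. Set $r^\star=\hat r+\mathbf 1_A$. The only changed comparisons are the ties between $A$ and $S\setminus A$, so
$$\varepsilon_{\rm pw}(\hat r)=s(a-s)\le\varepsilon.$$
We use this construction twice, with $p=\Phi(s)/2$. In both cases the comparator always beats $Z$, so the part of $q$ on $Z$ contributes nonnegative regret. Admissibility follows from Lemma 4.

**The opponent occupies the block.** Fix $b\in[\kappa,1]$ and take
$$a=\min\{1/2,64b\},\quad s=\min\{\kappa,\varepsilon/a\},\quad\pi^\star=p\mu_A+(1-p)\mu_S,\quad q=q_S.$$
Any policy $\pi$ has win-rate $\frac12(1-s/a)\pi(S)+\frac12\pi(A)$ against $\mu_S$. Since $\pi^\star(S)=1$ and $s/a\le1/64$,
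$$\mathrm{Reg}(\hat\pi)\ge\frac{\Gamma(a)}2\big(\pi^\star(A)-\hat\pi(A)\big)\ge\frac{\Gamma(a)}2\,p\Big(1-\frac sa\Big)\ge\frac{\Gamma(a)\Phi(s)}8.$$
By (4), $\Gamma(a)\ge\Gamma(b)$. By (3), $\Phi(s)\ge\Phi(\varepsilon/b)/64$. The regret is therefore $\gtrsim\Gamma(b)\Phi(\varepsilon/b)$.

**The opponent occupies the hidden set.** Take
$$s=\sigma/4,\quad a=4s/\Phi(s),\quad\pi^\star=p\mu_A+(1-p)\mu_{[0,1/2)},\quad q=q_A.$$
By (3), $s\le a\le128\kappa\le1/2$ and $sa=4s^2/\Phi(s)\le\sigma^2/\Phi(\sigma)\le\varepsilon$. Any policy $\pi$ has win-rate $\pi(A)/2$ against $\mu_A$. Hence
$$\mathrm{Reg}(\hat\pi)\ge\frac{\Gamma(s)}2\Big(p-\frac sa\Big)=\frac{\Gamma(s)\Phi(s)}8\ge\frac{\Gamma(\sigma)\Phi(\sigma)}{128}.$$
Choose $b$ within a factor $2$ of the supremum in (5), and take the worse of the two instances. ∎

## Appendix C. Proofs for Single-Scale and Rank-Only Algorithms

### C.1 Proof of Theorem 5

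By (3), multiplying $M$ by a constant changes $H(M)$ and $G(M)$ by at most constant factors.

**Part (a).** If $M\le1/(64\kappa)$, then $\mathcal E(M)\ge1/64$ and there is nothing to prove. Otherwise apply Lemma 3 with $M_1=M_2=M':=\lceil2^{12}M\rceil\ge64/\kappa$. Let $b_0=\max\{\kappa,8M'\varepsilon\}$.

- Responses with $v^+\le8M'\varepsilon$ contribute $O(G(M))$, by Lemma 3(a).
- Responses with $8M'\varepsilon<v^+\le\kappa$ contribute at most $\mathcal E(M)$, by Lemma 3(b).
- Responses with $v^+>b_0$ exist only if $b_0<1$. Then $M'\varepsilon\Gamma(b_0)/b_0\le H(M')$. By Lemma 3(c), they contribute at most $e^{-k/4}+O(H(M))+\mathcal E(M)$.

**Part (b).** We give one family of instances for each term. Their comparators and opponents are admissible by Lemma 4, or because $q=\mu$.

*Selecting too weakly.* For $0<s\le\kappa$, let $A=[0,s)$, $\hat r=r^\star=\mathbf 1_A$ and $q=\mu$. Let $\pi^\star=p\mu_A+(1-p)\mu$ with $p=\Phi(s)/2$. Every policy has $R_q(\pi)=\frac12(1-s)+\frac12\pi(A)$, so
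$$\mathrm{Reg}(\pi)\ge\tfrac14\Phi(s)-\tfrac12\pi(A).\tag{9}$$
Since $\pi_{k,N}(A)\le Ms$, the worst-case regret is at least $\mathcal E(2M)/4$. If $M\le1/(128\kappa)$, this is at least $1/256$ and we are done. Assume from now on that $M>1/(128\kappa)\ge512$.

*Selecting overrated responses.* Fix $b\in[\kappa,1]$, and put
$$a=\min\{1/2,256b\},\qquad j=\min\{1/(2M),\varepsilon/(2a)\}.$$
Then $j<64\kappa\le a/4$. Let $\hat r(y)=-y$, so that the depth of $y$ is $y$. Let $r^\star=-a$ on $[0,j)$ and $r^\star=\hat r$ elsewhere. The pairwise error is at most $2ja\le\varepsilon$.

Take $\pi^\star=\mu_{[a/4,a/2)}$ and $q=q_{[a/2,a)}$. The comparator always wins. By Lemma 1(a), the algorithm lands in $[0,j)$ with probability at least $Mj/2$, and it then loses to all of $[a/2,a)$. Hence
$$\mathrm{Reg}(\pi_{k,N})\ge\tfrac14\Gamma(a/2)\min\{1,M\varepsilon/a\}\gtrsim\Gamma(b)\min\{1,M\varepsilon/b\}.$$
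The worst-case regret is therefore $\gtrsim H(M)$. If $M\varepsilon\ge\kappa$, then $H(M)\ge\Gamma(M\varepsilon)\ge G(M)$ and we are done.

*Discarding underrated responses.* Now suppose $M\varepsilon<\kappa$. Put
$$t=\frac{16\log M}M\le\frac14,\qquad s=\frac\varepsilon{2t}=\frac{M\varepsilon}{32\log M}\le\kappa,\qquad A=[t,t+s).$$
Let $\hat r(y)=-y$ and $r^\star=\hat r+\mathbf 1_A$. This moves $A$ to the top, with pairwise error $2ts=\varepsilon$. Take $q=q_A$ and $\pi^\star=p\mu_A+(1-p)\mu_{[0,1/2)}$ with $p=\Phi(s)/2$.

The comparator always beats $Z$, and its win-rate against $\mu_A$ is at least $\Phi(s)/4$. By Lemma 1(b), $w\le1$ on $A$. The algorithm's win-rate against $\mu_A$ is thus at most $s\le32\kappa\Phi(s)\le\Phi(s)/8$. Using (3) and $M<1/\varepsilon$, we conclude that
$$\mathrm{Reg}(\pi_{k,N})\ge\tfrac18\Gamma(s)\Phi(s)\gtrsim G(M)/\log^2(1/\varepsilon).\qquad∎$$

### C.2 Proof of Proposition 1

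Here $\kappa=1/(1024C)$. The value of $\rho$ is computed in Appendix D.1, third row, with $D=16$.

For a rank-only rule, the probability $W(s)$ that the output has depth at most $s$ does not depend on the instance. Let $R$ be the rule's worst-case regret. By (9),
$$W(s)\ge\tfrac12\sqrt{Cs}-2R\qquad(0<s\le\kappa).\tag{10}$$
Let $\ell=\lfloor\log_4(C/256)\rfloor\ge1$ and $j_0=0$. For $1\le i\le\ell$, set
$$b_i=4^{-i},\qquad I_i=[b_i,2b_i),\qquad\gamma_i=2^{-i-1},\qquad j_i=\frac\varepsilon{4\ell b_i}.$$
Since $b_\ell\ge256/C$, we have $j_1<\dots<j_\ell\le\kappa$ and $b_\ell/2\ge64\kappa$.

Let $\hat r(y)=-y$. Let $r^\star=-2b_i$ on $[j_{i-1},j_i)$, and $r^\star=\hat r$ elsewhere. Every changed comparison involves, for some $i$, a point of $[j_{i-1},j_i)$ and a point of $[0,2b_i]$. The pairwise error is therefore at most $\sum_i4j_ib_i=\varepsilon$.

Take $\pi^\star=\mu_{[b_\ell/2,b_\ell)}$, which is admissible by Lemma 4(a), and
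$$q=\sum_i\gamma_i\mu_{I_i}+\Big(1-\sum_i\gamma_i\Big)\mu_Z.$$
A set of mass $x$ has $q$-probability at most $\sum_i\min\{2^{-i-1},2^{i-1}x\}+2x$. Splitting the sum at $2^{-i}=\sqrt x$ bounds this by $4\sqrt x$, so $q$ is admissible.

The comparator always wins, and an output in $[0,j_i)$ loses to all of $I_i$. Hence $R\ge\sum_i\gamma_iW(j_i)\ge0$. By (10) and $\sum_i\gamma_i\le1/2$,
$$R\ge\sum_i\tfrac12\gamma_i\sqrt{Cj_i}-R=\tfrac18\sqrt{\ell C\varepsilon}-R.$$
Thus $R\ge\sqrt{\ell/C}/16$, and $\ell\asymp\log C$. ∎

## Appendix D. Proofs Under Density-Ratio and $\chi^2$ Bounds

We use the comparator profiles $\min\{1,Ks\}$ and $\min\{1,\sqrt{Cs}\}$, for which $\kappa=1/(32K)$ and $\kappa=1/(1024C)$. The opponent profiles are those of Section 2.2. Each class in Section 6 is contained in the corresponding profile class, so the upper bounds apply directly.

For the lower bounds, every comparator in Appendices B.2 and C.1 has the form of Lemma 4(a). For the first profile, its density is at most $p/s+1/(64\kappa)\le K$. For the second, the triangle inequality in $L^2(\mu)$ gives
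$$\mathcal C(\pi^\star)\le\big(p/\sqrt s+(64\kappa)^{-1/2}\big)^2\le21C.$$
Every opponent there is $\mu$ or has the form of Lemma 4(b). For the respective profiles, its density is at most $L$, or $\mathcal C(q)\le D+2$.

Running those constructions with $C/21$ and $D-2$ therefore produces instances in the stated classes, and (4) still holds. This changes the rates below only by constants. It remains to evaluate the formulas. In both versions of the parameters, $D\le1/\kappa$.

### D.1 Proof of Corollary 1

Let $\Gamma(s)=\min\{1,Ls\}$, or $\Gamma\equiv1$ if $L=\infty$. The function $b\Phi(\varepsilon/b)$ is nondecreasing in $b$, so the supremum in (5) equals
$$\Phi(\varepsilon\min\{L,1/\kappa\}).\tag{11}$$
By concavity and $\sigma^2\le\varepsilon$, we also have
$$\Gamma(\sigma)\Phi(\sigma)\le\Phi(\sigma\Gamma(\sigma))\le\Phi(L\varepsilon).\tag{12}$$

**First row.** Here $\sigma\le K\varepsilon$. Together with (12), this bounds $\Gamma(\sigma)\Phi(\sigma)$ by $\Phi(\varepsilon\min\{K,L\})$. The rate is therefore given by (11).

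**Second row.** Here $\sigma=\min\{\kappa,(C\varepsilon^2)^{1/3}\}$. If $C^2\varepsilon\le1$, then $\sigma\asymp(C\varepsilon^2)^{1/3}$, so
$$\Gamma(\sigma)\Phi(\sigma)\asymp\min\{LC\varepsilon,(C^2\varepsilon)^{1/3}\}.$$
Adding (11) gives the claim. If $C^2\varepsilon>1$, then (11) and (12) give $\rho\asymp\min\{1,\sqrt{CL\varepsilon}\}$, which agrees with the stated rate capped at $1$.

**Third row.** Let $\Gamma(s)=\min\{1,\sqrt{Ds}\}$. Since $\sigma\le\sqrt\varepsilon$, both terms of (5) are at most $\min\{1,\sqrt{CD\varepsilon}\}$. The choice $b=1/D$ attains this value. ∎

### D.2 Proof of Corollary 2

For $\Phi(s)=\min\{1,\sqrt{Cs}\}$, we have $\mathcal E(M)=C/(4M)$ when $M\ge16C$, and $\mathcal E(M)\in[1/64,1/32]$ otherwise. Thus $\mathcal E(M)\asymp\min\{1,C/M\}$. For any $\Gamma$, the supremum defining $H(M)$ is attained at $b=\min\{1,\max\{\kappa,M\varepsilon\}\}$.

**Part (a).** Substituting $\Gamma(s)=\min\{1,\sqrt{Ds}\}$ gives
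$$H(M)\asymp\min\{1,\sqrt{DM\varepsilon},\sqrt{CD}\,M\varepsilon\},$$
and $G(M)$ is at most the same minimum. The logarithmic factor in Theorem 5 is therefore irrelevant. Letting $k\to\infty$ in its upper bound, we obtain
$$\rho_1\asymp\inf_{M>0}\Big(\min\{1,C/M\}+\min\{1,\sqrt{DM\varepsilon},\sqrt{CD}\,M\varepsilon\}\Big).$$
Balancing $C/M$ against $\sqrt{DM\varepsilon}$ gives $(CD\varepsilon)^{1/3}$. Balancing it against $\sqrt{CD}\,M\varepsilon$ gives $C^{3/4}D^{1/4}\varepsilon^{1/2}$. This is the claimed rate.

**Part (b).** The minimax rate follows from Corollary 1. Since $\kappa$ is a constant,
$$\mathcal E(M)\asymp\min\{1,1/M\},\qquad H(M)\lesssim M\varepsilon,\qquad G(M)\asymp\min\{1,M\sqrt\varepsilon\}\min\{1,\sqrt{M\varepsilon}\}.$$
At $M=\varepsilon^{-2/5}$, both $\mathcal E$ and $G$ are of order $\varepsilon^{2/5}$, and $H\lesssim\varepsilon^{3/5}$. Since $\mathcal E$ is nonincreasing and $G$ is nondecreasing, $\mathcal E(M)+G(M)\gtrsim\varepsilon^{2/5}$ for every $M$. Both bounds now follow from Theorem 5. ∎
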